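# The Minimax Value of a Repeated Level in Change Point Detection and Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a piecewise constant signal in Gaussian noise whose $k$ segments take at most $h$ values in $\mathbb R^p$, and ask by how much this knowledge lowers the minimax risk. Put $t=k-h$. For scalar signals with known segments of equal length, the best possible saving has order $\sigma^2t^2\ln(eh)/(kh^2)$ whenever $t\ge\ln k$. It is asymptotic to $(6/\pi^2)\sigma^2t^2k^{-3}\ln(k^3/t)$ when $\ln k\ll t\ll k$. An explicit shrinkage rule attains it, whereas every rule that selects clusters and averages over them saves at most $C\sigma^2ke^{-ch^2}$. For vector signals with $t\le k/2$ we find the saving up to logarithmic factors. A critical dimension appears: one unidentified repetition among arbitrarily many segments saves a fixed amount of risk if and only if $p\ge4$. The orders of the best saving persist when the change points are unknown.

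## 1 Introduction

A time series that moves between regimes often returns to one it has visited before. Segments from the same regime can then be pooled, which should make their common level easier to estimate. Mazhar, Rojas, Fischione and Hesamzadeh (2019) develop this idea as a model selection problem over partitions. They prove an oracle inequality for a penalized criterion and approximate its minimizer in two passes: the first finds the segments and the second clusters them. They also propose an extension to non-scalar data. The underlying fitting problem goes back to Gionis and Mannila (2003).

Suppose that $k$ segments share $h$ levels in $\mathbb R^p$. An oracle that knows the clusters has risk $ph\sigma^2$, against $pk\sigma^2$ for one that knows only the segments. How much of the difference can an estimator guarantee? Oracle inequalities, and minimax rates for step signals such as those of Gao, Han and Zhang (2020), hold up to constant factors and cannot answer this. The question belongs to second order minimax theory, where the saving is a least Fisher information (Bickel, 1981).

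The closest earlier work concerns a single Gaussian mixture. Barletta and Dytso (2026) show that a scalar mixture with $h$ components has Fisher information at least of order $\ln h/h^2$. Related approximation bounds are due to Ma, Wu and Yang (2024) and Wang, Barletta and Dytso (2025). Such results describe levels drawn independently from $h$ fixed atoms, and they predict the scalar order we find for $h\le k/2$. They do not control dependent priors, and they give the wrong power of $k$ when $h$ is close to $k$. For one scalar repetition they suggest a saving of about $k^{-1}$, while the true saving is $k^{-3}$, up to logarithms.

**Main contribution**: We determine how far a clustering step can improve on segmentation in the worst case. For scalar data we obtain the order of the saving for all $h\le k-\ln k$, its exact constant when repetitions are few, and an estimator attaining both. No choice of penalty, prior or search algorithm brings cluster averaging close to this estimator. For vector data we prove a transition at dimension four, using a many-particle Hardy inequality whose constant does not depend on the number of points.

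**Structure of the paper**: Sections 2 and 3 set up the problem. Section 4 gives the estimator and Section 5 the lower bounds on the risk. Section 6 treats vector signals and unknown change points. The proofs are in the appendices.

## 2 Problem formulation

We observe
$$Y_i=f_i^*+\epsilon_i,\qquad i=1,\dots,N,$$
where $f_i^*\in\mathbb R^p$, the $\epsilon_i$ are independent $\mathcal N(0,\sigma^2I_p)$, and $\sigma$ is known. The signal has $k$ segments and at most $h$ distinct values. In the notation of Mazhar et al., $d''=k-1$ and $d'\le h-1$. We call $t=k-h$ the number of repetitions.

Fix $J>0$. Let $\mathcal F_N(k,h)$ be the set of such signals whose jumps have norm at least $J\sigma$ and whose segments have lengths in $[N/(2k),2N/k]$. The change points are unknown. Define
$$R_N(k,h)=\inf_{\hat f}\sup_{f^*\in\mathcal F_N(k,h)}\mathbb E\|\hat f-f^*\|^2,\qquad \Gamma_N(k,h)=\frac{R_N(k,k)-R_N(k,h)}{\sigma^2}.$$
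Thus $\Gamma_N$ is the saving due to clustering.

We first study the second pass alone, as if the first pass had returned $k$ correct segments of equal length. The normalized segment means are then sufficient, and the model becomes
$$X=\theta+Z,\qquad Z\sim\mathcal N(0,I_{pk}),\qquad \theta\in\Theta_p(k,h).\tag{2.1}$$
Here $\Theta_p(k,h)$ is the set of $(\theta_1,\dots,\theta_k)\in(\mathbb R^p)^k$ with at most $h$ distinct entries. The saving in this model is
$$G_p(k,h)=pk-\inf_{\hat\theta}\sup_{\theta\in\Theta_p(k,h)}\mathbb E\|\hat\theta-\theta\|^2 .$$
Note that $G_p(k,k)=0$. An upper bound on $G_p$ is a lower bound on the risk of every estimator. We return to $\Gamma_N$ in Theorem 6.2.

## 3 Preliminaries and notation

Positive constants $c,C$ depend only on $p$, unless a subscript says otherwise. We write $\phi_s$ for the $\mathcal N(0,s^2)$ density, $\phi=\phi_1$, and $I(\rho)=\int|\nabla\rho|^2/\rho$ for the Fisher information. Convolution with a probability law does not increase $I$.

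Under a prior on $\theta$, let $P$ be the density of $X$. Then $\nabla\ln P(X)=-\mathbb E[Z\mid X]$, and the Bayes risk is $pk-I(P)$ (Brown, 1971). In a Gaussian location model with quadratic loss, the minimax risk over a set is the supremum of the Bayes risks of priors on that set (Johnstone, 2019, Chapter 4). Hence
$$G_p(k,h)=\inf\{I(P):\ \text{the prior is supported on }\Theta_p(k,h)\}.\tag{3.1}$$

Let $\rho_i$ be the conditional density of $X_i$ given the other observations $X_{-i}$. Then
$$I(P)=\sum_{i=1}^k\mathbb E\,I(\rho_i).\tag{3.2}$$
By Jensen's inequality, the $i$-th term can only increase if we also condition on latent variables of the prior.

**Example 1.** *For $k=2$ and $h=1$ the two segments are known to agree. Averaging them is minimax and $G_p(2,1)=p$, the full saving of the oracle. For $h=k-1$ and large $k$, we only know that some pair agrees. The oracle still saves $p$. We shall see that $G_p(k,k-1)$ behaves like $k^{-3}$, $k^{-1}$ and $k^{-1/3}$ for $p=1,2,3$, up to logarithms, and stays bounded away from zero for $p\ge4$.*

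## 4 A rank shrinkage second pass

Let $p=1$. Consider moving $X_i$ by $-\beta\sum_j\operatorname{sgn}(X_i-X_j)$, which is how the convex clustering path begins (Hocking et al., 2011). The squared length of this move is always $\beta^2k(k^2-1)/3$. The same identity underlies McGuire's (1964) solution of the attractive Bose gas. By Stein's (1981) formula, every tied pair contributes a reduction of the risk that is linear in $\beta$.

We enlarge this reduction by deconvolving the sign function, in the spirit of the Fourier methods used to count null means (Jin, 2008). For $\delta\in(0,1)$ and $\Omega>0$, put $s^2=2+2/\delta$ and $s_m^2=s^2-m$. For $m=0,1,2$ define
$$K_m(x)=\frac2A\left[\frac1{2\pi}\int_{-\Omega}^{\Omega}\Big(1-\frac{|\xi|}\Omega\Big)e^{-s^2\xi^2/2}\phi_{s_m}(x-\mathrm i s^2\xi)\,d\xi+\delta\phi_s(0)\phi_{s_m}(x)\right],\tag{4.1}$$
where $A$ is chosen so that $\int K_0=2$.

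> **Algorithm 1: Rank shrinkage**
>
> **Input:** normalized segment means $X_1,\dots,X_k$ and parameters $\delta,\Omega,\beta$.
> 1. Form $\Psi(x)=\int_0^xK_2$.
> 2. Compute $v_i=\sum_{j\ne i}\Psi(X_i-X_j)$ for each $i$.
>
> **Output:** $\hat\theta=X-\beta v$.

The algorithm uses $O(k^2)$ evaluations of $\Psi$ and never forms a cluster.

**Theorem 4.1.** *Let $p=1$ and $1\le h<k$. Each of the following bounds holds for Algorithm 1, with parameters depending only on $(k,h)$, for all $\theta\in\Theta_1(k,h)$.*

*(a) For all $k$ and $h$,*
$$\mathbb E\|\hat\theta-\theta\|^2\le k-c\,\frac{t^2}{kh^2}\ln(eh).$$

*(b) As $k\to\infty$,*
$$\mathbb E\|\hat\theta-\theta\|^2\le k-(1-o(1))\,\frac6{\pi^2}\frac{t^2}{k^3}\ln\frac{k^3}t.$$

*Proof.* See Appendix B.

## 5 Least favorable priors for clustering

To hide $t$ repetitions, we let them occur by accident. If the levels are drawn from about $k^2/t$ lattice points, the birthday effect produces the ties. If the lattice is fine enough, the noise conceals it.

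For $r\ge1$ and $\Delta=2\pi/\Omega$, let $\mathcal D_{\tau,u}$ be the law on $u+\Delta\mathbb Z$ with weights proportional to $\phi_r(\cdot-\tau)$. The smoothing properties of this discrete Gaussian are familiar from Micciancio and Regev (2007). A single lattice gives the right order but the wrong constant. We therefore cut the line into cells $Q$ and give each cell its own phase:
$$\begin{aligned}
u_Q&\sim\mathrm{Uniform}[0,\Delta),\\
\tau_i&\sim\mu,\qquad \mu(x)=(2b)^{-1}\operatorname{sech}^2(x/b),\\
\theta_i\mid\tau,u&\sim\mathcal D_{\tau_i,u_Q},\qquad\text{where }\tau_i\in Q.
\end{aligned}\tag{5.1}$$
The draws at each stage are independent. The profile $\mu$ is the mean field density of McGuire's gas (Calogero and Degasperis, 1975). Finally, we condition on having at least $t$ repetitions.

**Theorem 5.1 (Lower bounds on the risk).** *Let $1\le h<k$ and $t_+=\max(t,\ln k)$.*

*(a) For every $p$, $\;G_p(k,h)\le Ck\big(t_+/(kh)\big)^{2/p}\ln(eh)$.*

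*(b) If $t\le k/2$, then $G_p(k,h)\le Ct^{1-2/p}\ln(et)$.*

*(c) If $t/\ln k\to\infty$ and $t/k\to0$, then $G_1(k,h)\le(1+o(1))\dfrac6{\pi^2}\dfrac{t^2}{k^3}\ln\dfrac{k^3}t$.*

*Proof.* See Appendix C.

Theorems 4.1 and 5.1 together give the scalar answer.

**Corollary 5.1.** *Uniformly over $1\le h<k$ with $k-h\ge\ln k$,*
$$G_1(k,h)\asymp k\Big(\frac1h-\frac1k\Big)^2\ln(eh).$$
*If $t/\ln k\to\infty$ and $t/k\to0$, then*
$$G_1(k,k-t)\sim\frac6{\pi^2}\frac{t^2}{k^3}\ln\frac{k^3}t.$$

The second pass of Mazhar et al. selects a partition $\hat m$ of the segments and returns the vector $\mathbb P_{\hat m}X$ of cluster averages. Every rule of this form falls far short of Corollary 5.1 when $h$ is large.

**Theorem 5.2 (Selecting and averaging).** *For every data-dependent, possibly randomized, partition $\hat m$ of $\{1,\dots,k\}$,*
$$\sup_{\theta\in\Theta_p(k,h)}\mathbb E\|\mathbb P_{\hat m}X-\theta\|^2\ge pk-Ck\exp(-ch^{2/p}).$$

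*Proof.* See Appendix C.

## 6 Critical dimension and unknown change points

A heuristic locates the transition. Suppose $n\le k$ of the levels are spread over a region of volume $n^2/t$, so that about $t$ pairs nearly coincide. Confining them costs Fisher information of order $n(t/n^2)^{2/p}=t^{2/p}n^{1-4/p}$. For $p<4$ this is smallest at $n=k$. For $p\ge4$, additional segments no longer help to hide the ties. The next theorem shows that no prior, however dependent, does substantially better.

**Theorem 6.1.** *For all $1\le h<k$,*
$$G_2(k,h)\ge\frac{ct}{k\ln(ek)},\qquad G_3(k,h)\ge\frac{ct^{2/3}}{k^{1/3}},\qquad G_p(k,h)\ge ct^{1-2/p}\quad(p\ge4).$$

*Proof.* See Appendix D.

The many-particle Hardy inequalities of Hoffmann-Ostenhof et al. (2008) sum over all pairs, and their constants decay with the number of points. We use a weight built from the two nearest neighbors, normalized by a power of its own sum. Localizing to regions with few particles is an idea from the stability of matter (Dyson and Lenard, 1967; Lundholm and Solovej, 2013).

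Combining Theorems 4.1, 5.1 and 6.1 gives the following.

**Corollary 6.1.** *Let $1\le t\le k/2$.*

- *For $p\le3$, $G_p(k,k-t)$ equals $t^{2/p}k^{1-4/p}$ up to constants and powers of $\ln(ek)$.*
- *For $p\ge4$, $\;ct^{1-2/p}\le G_p(k,k-t)\le Ct^{1-2/p}\ln(et)$, whatever the value of $k$.*

*In particular, $\inf_{k\ge2}G_p(k,k-1)>0$ if and only if $p\ge4$.*

Locating the change points has a cost of its own. This cost is asymptotically the same with and without repeated levels, so it cancels in $\Gamma_N$.

**Theorem 6.2 (Unknown change points).** *For fixed $p$, $J$ and $2\le h<k$,*
$$\tfrac14G_p(k,h)\le\liminf_{N\to\infty}\Gamma_N(k,h)\le\limsup_{N\to\infty}\Gamma_N(k,h)\le G_p\big(\lceil\tfrac k2\rceil,\lceil\tfrac h2\rceil\big)+G_p\big(\lfloor\tfrac k2\rfloor,\lfloor\tfrac h2\rfloor\big).$$
*Consequently both limits have the orders given in Corollaries 5.1 and 6.1.*

*Proof.* See Appendix D.

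## 7 Conclusions

We have determined how much a bound on the number of levels can lower the worst-case risk of segmentation. For scalar signals with many levels, the saving is a small fraction of the oracle's, and it is obtained by shrinkage and not by selecting a partition. From dimension four on, the value of a repetition is not diluted by adding segments. These are worst-case statements, and they do not rule out large savings when the levels are well separated.

Logarithmic gaps remain for $p=1$ with $t<\ln k$, for $p=2,3$, and for $p\ge4$ with unbounded $t$. For $p\ge2$ our estimators come from the minimax theorem and are not explicit. We have also not studied adaptation to an unknown $h$.

## Appendix A: Conditioning, collisions and rounding

**Lemma A.1.** *Let $X=\theta+Z$ in $\mathbb R^n$. Let $\mathcal E$ be an event such that $(\theta,\mathbf 1_{\mathcal E})$ is independent of $Z$ and $\zeta=\Pr(\mathcal E^c)\le1/2$. Put $z=\mathbb E[Z\mid X]$ and $z'=\mathbb E[Z\mid X,\mathcal E]$. Then*
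$$\mathbb E\big[\|z'-z\|^2\mid\mathcal E\big]\le Cn\sqrt\zeta .$$
*In particular, the density $P'$ of $X$ given $\mathcal E$ satisfies $\sqrt{I(P')}\le\sqrt{I(P)/(1-\zeta)}+C\sqrt n\,\zeta^{1/4}$.*

*Proof.* Let $\alpha=\Pr(\mathcal E\mid X)$ and $z''=\mathbb E[Z\mid X,\mathcal E^c]$. Then $z'-z=(1-\alpha)(z'-z'')$. By Jensen and Cauchy–Schwarz,
$$\mathbb E\big[\alpha\|z'-z\|^2\big]\le2\mathbb E\big[(1-\alpha)\|Z\|^2\mathbf 1_{\mathcal E}\big]+2\mathbb E\big[\|Z\|^2\mathbf 1_{\mathcal E^c}\big]\le4\sqrt{\zeta\,\mathbb E\|Z\|^4}.$$
The second claim follows from the triangle inequality in $L^2(P')$. ∎

**Lemma A.2.** *Make $k$ independent draws from boxes with probabilities $\pi_a$, where $\max_ak\pi_a\le\delta\le1/2$. Put $m=\frac12k^2\sum_a\pi_a^2$. With probability at least $1-2e^{-c_\delta m}$, at least $(1-\delta)^4m$ boxes are hit more than once.*

*Proof.* Use instead a Poisson number of draws with mean $(1-\delta)k$. This number exceeds $k$ with probability at most $e^{-c_\delta k}$, and $k\ge m$. The box counts are now independent Poisson variables with means $\lambda_a=(1-\delta)k\pi_a$. Box $a$ is hit more than once with probability at least $e^{-\lambda_a}\lambda_a^2/2\ge(1-\delta)^3k^2\pi_a^2/2$. Apply the Chernoff bound. ∎

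Next let $g_{\tau,u}=\mathcal D_{\tau,u}*\phi$ and $a^2=1+r^2$. Poisson summation gives
$$\vartheta_v(y):=\Delta\sum_{n\in\mathbb Z}\phi_v(n\Delta-y)=\sum_{n\in\mathbb Z}e^{-v^2n^2\Omega^2/2}e^{\mathrm in\Omega y}.$$
Completing the square,
$$g_{\tau,u}(x)=\phi_a(x-\tau)\,\frac{\vartheta_{r/a}\big((\tau+r^2x)/a^2-u\big)}{\vartheta_r(\tau-u)}.\tag{A.1}$$

Put $\eta=\Omega\exp(-r^2\Omega^2/(2a^2))$. For large $\Omega$, the fraction in (A.1) is $1+O(\eta)$ and its derivative in $x$ is $O(\eta)$, uniformly in $x,\tau,u$. Write $H^2(g,\tilde g)=\int(\sqrt g-\sqrt{\tilde g})^2$. Then
$$H^2(g_{\tau,u},g_{\tau,u'})\le C\eta^2,\qquad \mathcal D_{\tau,u}(|\theta-\tau|>y)\le Ce^{-y^2/(4r^2)}.\tag{A.2}$$
The second bound uses $\phi_r(x)\le\sqrt2e^{-y^2/(4r^2)}\phi_{\sqrt2r}(x)$ for $|x|>y$.

**Lemma A.3.** *Let $\mu$ be a density. For each $\tau$, let $\lambda_\tau$ be a law on $[0,\Delta)$ at total variation distance $\varepsilon_\tau$ from the uniform law. For large $\Omega$, the density $\rho=\iint g_{\tau,u}\,\lambda_\tau(du)\,\mu(\tau)\,d\tau$ satisfies*
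$$\sqrt{I(\rho)}\le(1+C\eta)\sqrt{I(\mu)}+C_r\,\eta\Big(\int\varepsilon_\tau^2\,\mu(\tau)\,d\tau\Big)^{1/2}.$$

*Proof.* By translation invariance, the average of $g_{\tau,u}(x)$ over a uniform phase is $\bar g(x-\tau)$ for a fixed density $\bar g$. Put $\rho_0=\mu*\bar g$, so that $I(\rho_0)\le I(\mu)$. By (A.1), both $\rho$ and $\rho_0$ equal $(1+O(\eta))\,\mu*\phi_a$, and
$$|\rho'(x)-\rho_0'(x)|\le C\eta\int\varepsilon_\tau(1+|x-\tau|)\,\phi_a(x-\tau)\,\mu(\tau)\,d\tau .$$
Cauchy–Schwarz gives $\int(\rho'-\rho_0')^2/\rho\le C_r\eta^2\int\varepsilon_\tau^2\mu$. Now apply the triangle inequality to $\rho'/\sqrt\rho$ in $L^2$. ∎

## Appendix B: Rank shrinkage

*Proof of Theorem 4.1.*

**The kernels.** Let $F(x)=\frac1{2\pi}\int_{-\Omega}^\Omega(1-|\xi|/\Omega)e^{\mathrm i\xi x}d\xi$ be the Fejér kernel. It is a probability density with $F(0)=\Omega/(2\pi)$. Since $e^{-s^2\xi^2/2}\phi_s(x-\mathrm is^2\xi)=\phi_s(x)e^{\mathrm i\xi x}$, we have
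$$K_0=\frac2A\,\phi_s\cdot\big(F+\delta\phi_s(0)\big),\qquad \delta\phi_s(0)\le A\le(1+\delta)\phi_s(0).$$
Therefore
$$K_0\ge\delta\phi_s,\qquad K_0(0)\ge\frac\Omega{\pi(1+\delta)}.\tag{B.1}$$

The $K_m$ are real and even, $K_2*\phi=K_1$ and $K_1*\phi=K_0$. Each has integral 2. Put $\Lambda=e^{(1+\delta)\Omega^2}$. For $|\xi|\le\Omega$,
$$\big|e^{-s^2\xi^2/2}\phi_{s_m}(x-\mathrm is^2\xi)\big|=\phi_{s_m}(x)\,e^{ms^2\xi^2/(2s_m^2)}\le\Lambda^{m/2}\phi_{s_m}(x).$$
Hence $|K_m|\le C_\delta(1+\Omega)\Lambda^{m/2}\phi_{s_m}$.

Let $\psi=\Psi-\operatorname{sgn}$. The functions $\Psi$, $\Psi*\phi$ and $\operatorname{sgn}*\phi$ are odd, tend to 1 at $+\infty$, and have derivatives $K_2$, $K_1$ and $2\phi$. Integrating the tails of these derivatives gives
$$|\psi|\le C_\delta(1+\Omega)\Lambda\,\phi_{s_2},\qquad|\psi*\phi|\le C_\delta(1+\Omega)\Lambda^{1/2}\phi_{s_1}.\tag{B.2}$$

**The risk.** Put $D=\sum_{i\ne j}K_0(\theta_i-\theta_j)$. Then $\mathbb E\operatorname{div}v=D$, and Stein's formula gives
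$$k-\mathbb E\|\hat\theta-\theta\|^2=2\beta D-\beta^2\,\mathbb E\|v\|^2 .$$
Write $v_i=r_i+w_i$, where $r_i=\sum_{j\ne i}\operatorname{sgn}(X_i-X_j)$. Almost surely $\sum_ir_i^2=k(k^2-1)/3$. Given $X_i$, the summands $\psi(X_i-X_j)$ of $w_i$ are independent, with means $(\psi*\phi)(X_i-\theta_j)$. By (B.2) and $\phi_{s_m}^2\le\phi_{s_m}$,
$$\begin{aligned}
\mathbb Ew_i^2&\le\sum_{j\ne i}\mathbb E\,\psi(X_i-X_j)^2+k\sum_{j\ne i}\mathbb E\,(\psi*\phi)(X_i-\theta_j)^2\\
&\le C_\delta(1+\Omega)^2(\Lambda^2+k\Lambda)\sum_{j\ne i}\phi_s(\theta_i-\theta_j).
\end{aligned}$$
With (B.1), this yields
$$\mathbb E\|v\|^2\le(1+\delta)k^3/3+C_\delta(1+\Omega)^2(\Lambda^2+k\Lambda)D.$$
Suppose that, with this last constant,
$$C_\delta\,\beta(1+\Omega)^2(\Lambda^2+k\Lambda)\le2\delta.\tag{B.3}$$
Let $T$ be the number of ordered pairs $i\ne j$ with $\theta_i=\theta_j$. Since $D\ge TK_0(0)$, we obtain
$$k-\mathbb E\|\hat\theta-\theta\|^2\ge\frac{2(1-\delta)}{\pi(1+\delta)}\,\beta T\Omega-\frac{1+\delta}3\,\beta^2k^3.\tag{B.4}$$
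If the levels have multiplicities $n_a$, then $T=\sum_an_a(n_a-1)\ge\max(2t,\,kt/h)$.

**(a)** Put $M=kh/t\ge h$, so that $T\ge k^2/M$. Take $\delta=1/2$, $\Lambda=(eM)^{1/4}$ and $\beta=c_0\Omega/(kM)$. For a small absolute constant $c_0$, condition (B.3) holds and the right side of (B.4) is at least $ck\Omega^2/M^2$. Since $\Omega^2=\frac16\ln(eM)$, this proves (a).

**(b)** Fix $\delta$, and take $\Lambda=(k^3/t)^{(1-\delta)/2}$ and $\beta=6t\Omega/(\pi k^3)$. As $t\le k$, the left side of (B.3) is $O_\delta(\Omega^3(k^3/t)^{-\delta/2})$, which tends to zero. With $T\ge2t$, (B.4) gives a saving of at least $(1-O(\delta))\,12t^2\Omega^2/(\pi^2k^3)$. Here $\Omega^2=\frac{1-\delta}{2(1+\delta)}\ln(k^3/t)$. Let $\delta\to0$ slowly. ∎

## Appendix C: Least favorable priors

*Proof of Theorem 5.1.*

**A prior with few atoms.** We need the following fact about a single mixture, for which we claim no novelty. For every $L\ge1$ there is a law $\nu_L$ on $\mathbb R^p$, with at most $L$ atoms, such that
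$$I\big(\nu_L*\mathcal N(0,I_p)\big)\le CL^{-2/p}\ln(eL).\tag{C.1}$$
By taking products it suffices to treat $p=1$, and we may assume that $L$ is large.

Take $r=1$, $\Omega^2=8\ln L$ and $b=L\Delta/8$. Let $\mu(x)=b^{-1}\cos^2(\pi x/(2b))$ on $[-b,b]$, so that $I(\mu)=\pi^2/b^2$. Draw $\tau\sim\mu$ and $\theta\sim\mathcal D_{\tau,0}$. Lemma A.3, with $\varepsilon_\tau\le1$, bounds the information by $C\ln L/L^2$. Now condition on $|\theta|\le2b$, which leaves at most $L$ atoms. By (A.2) and Lemma A.1, the bound survives.

**(a)** Put $M=kh/t_+$ and let $B$ be a large constant. If $t_+\ge k/B$, then $M\le Bh$, and independent draws from $\nu_h$ prove the claim.

Otherwise $h\ge k/2$. Draw the $\theta_i$ independently from $\nu_L$, where $L=\lceil2k^2/(Bt_+)\rceil\ge2k$. Split the atoms into at most $2L$ boxes, each of probability at most $1/L$. Lemma A.2 applies with $\delta=1/2$ and $m\ge k^2/(4L)\ge Bt_+/16$. For large $B$ it shows that $\theta\in\Theta_p(k,h)$ with probability at least $1-k^{-10}$.

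Condition on this event. By (C.1) and Lemma A.1,
$$G_p(k,h)\le CkL^{-2/p}\ln(eL)+Ck^{-4}.$$
Since $L\asymp M\le k^2$, this is (a).

**(b)** Put a prior supported on $\Theta_p(2t,t)$ on the first $2t$ entries. Give the other entries independent Gaussian priors with variance tending to infinity. By (3.1), $G_p(k,k-t)\le G_p(2t,t)$. Apply (a).

**(c)** Fix $\delta\in(0,1/2)$. Use (5.1) with cells of length $\ell=\ln k$ and
$$r^2=\frac1\delta,\qquad\Omega^2=\frac{(1+\delta)^2}2\ln\frac{k^3}t,\qquad b=(1-\delta)^5\,\frac{k^2\Delta}{6t}.$$
Then $I(\mu)=4/(3b^2)$, $\int\mu^2=1/(3b)$, $\ell/b\to0$ and $\eta^4=\Omega^4(t/k^3)^{1+\delta}$.

*The prior produces enough repetitions.* Condition on the phases. Take as boxes the pairs consisting of a cell and a point of its lattice. Each box has probability $\pi_a\le\Delta/b$, so $k\pi_a=O_\delta(t/k)\to0$.

By (A.2), a fraction $1-o(1)$ of the mass $\mu(Q)$ falls on the $(1+o(1))\ell/\Delta$ lattice points within distance $\sqrt\ell$ of $Q$. Cauchy–Schwarz and $|(\ln\mu)'|\le2/b$ give, uniformly in the phases,
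$$\sum_a\pi_a^2\ge(1-o(1))\frac\Delta\ell\sum_Q\mu(Q)^2=(1-o(1))\frac\Delta{3b}.$$
Thus $m\ge(1-\delta)^{-4}t$ in Lemma A.2 for large $k$. It follows that $\theta\in\Theta_1(k,h)$ except with probability $2e^{-c_\delta t}$, which is smaller than any power of $1/k$.

*The phases are hard to learn.* Fix $i$ and condition on $(\tau_j,X_j)_{j\ne i}$. The conditional density of $X_i$ has the form in Lemma A.3, where $\lambda_\tau$ is the posterior law of the phase of the cell $Q$ containing $\tau$.

Fix the $\tau_j$, $j\neq i$, and suppose that $n$ of them lie in $Q$. Let $P_u$ be the law of the corresponding $X_j$ under phase $u$, and let $\bar P$ be its average over $u$. Then
$$\mathbb E\varepsilon_\tau^2\le\mathbb EH^2(\lambda_\tau,\mathrm{Uniform})=\mathbb E_uH^2(P_u,\bar P)\le\sup_{u,u'}H^2(P_u,P_{u'})\le Cn\eta^2.$$
The equality holds because both sides are the squared Hellinger distance between the joint law of phase and data and the product of its marginals. The last two steps use convexity, subadditivity over products, and (A.2).

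The mean of $n$ is at most $k\ell/b$. By (3.2) and Lemma A.3,
$$\sqrt{I(P)/k}\le(1+o(1))\sqrt{I(\mu)}+C_\delta\,\eta^2\sqrt{k\ell/b}.$$
The squared ratio of the second term to the first is $O_\delta(\eta^4k\ell b)=O_\delta(\eta^4\ell k^3/t)$, which tends to zero. Hence
$$I(P)\le(1+o(1))\frac{4k}{3b^2}=(1+o(1))\,\frac{(1+\delta)^2}{(1-\delta)^{10}}\cdot\frac6{\pi^2}\frac{t^2}{k^3}\ln\frac{k^3}t.$$
Condition on $\theta\in\Theta_1(k,h)$ using Lemma A.1, and let $\delta\to0$. ∎

*Proof of Theorem 5.2.* We may assume that $h$ is large. Consider the scalar prior $\mathcal D_{0,0}$ with $r^2=3$ and $\Delta=1$. By (A.1), its posterior mean $g$ satisfies
$$g'(x)=\tfrac34+\tfrac9{16}(\ln\vartheta_{\sqrt3/2})''(3x/4)\ge\tfrac23.$$
Indeed, the Fourier coefficients of $\vartheta_{\sqrt3/2}$ are $e^{-3\pi^2n^2/2}$, so $|(\ln\vartheta_{\sqrt3/2})''|<10^{-3}$.

Condition this prior on $|\theta|\le(h^{1/p}-1)/2$, and call the new posterior mean $\tilde g$. Draw all $pk$ coordinates independently from the conditioned prior. Then $\theta\in\Theta_p(k,h)$. With $g$ and $\tilde g$ applied coordinatewise, Lemma A.1 gives
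$$\mathbb E\|\tilde g(X)-g(X)\|^2\le Ck\exp(-ch^{2/p}).$$

Let $U=X-\mathbb P_{\hat m}X$. For each cluster $A$ and each coordinate,
$$\sum_{i\in A}(x_i-\bar x_A)g(x_i)=\frac1{2|A|}\sum_{i,j\in A}(x_i-x_j)\big(g(x_i)-g(x_j)\big).$$
Therefore $\langle U,g(X)\rangle\ge\frac23\|U\|^2$, and
$$\begin{aligned}
\|\mathbb P_{\hat m}X-\tilde g(X)\|^2-\|X-\tilde g(X)\|^2&=2\langle U,\tilde g(X)\rangle-\|U\|^2\\
&\ge\tfrac13\|U\|^2-2\|U\|\,\|\tilde g(X)-g(X)\|\\
&\ge-3\|\tilde g(X)-g(X)\|^2.
\end{aligned}$$
The expectation of the left side is the average risk of $\mathbb P_{\hat m}X$ under the prior, minus $pk$. ∎

## Appendix D: Critical dimension and unknown change points

Let $p\ge3$, $\gamma=\min(p,4)$ and $q=\max(2,p/2)$, and let $q'$ be the exponent conjugate to $q$. Let $\mathcal X=(x_1,\dots,x_n)$ be points of $\mathbb R^p$. Define $d_m(x)$ as the larger of 1 and the distance from $x$ to the $m$-th nearest point of $\mathcal X$, with $d_m=\infty$ if $n<m$. Each finite $d_m$ is 1-Lipschitz. Put
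$$V(x;\mathcal X)=\mathbf 1\{d_1(x)=1\}+d_1(x)^{-2}d_2(x)^{2-\gamma},\qquad S(\mathcal X)=\sum_{i=1}^nV(x_i;\mathcal X_{-i}).$$
Adding a point to $\mathcal X$ cannot decrease $V$ or $S$. Since the nearest point to $x_i$ is $x_i$ itself,
$$S(\mathcal X)\ge\sum_id_2(x_i)^{-2}d_3(x_i)^{2-\gamma}.\tag{D.1}$$

**Lemma D.1.** *For every $\mathcal X$ and every $u\in H^1(\mathbb R^p)$,*
$$\int V(x;\mathcal X)\,u(x)^2dx\le C\|\nabla u\|_2^2+C\,S(\mathcal X)^{1/q}\,\|u\|_{2q'}^2 .$$

*Proof.* Recall Hardy's inequality, $\int u^2|x-y|^{-2}dx\le C\|\nabla u\|_2^2$. Since $V\le2d_1^{-2}$, it proves the lemma for $n\le2$. Let $n\ge3$.

**One ball.** Fix $z$ and put $R=d_3(z)$. Let $B$ be the closed ball with center $z$ and radius $R/4$, and let $\lambda=\min_Bd_2\in[1,R]$. Let $y_1,y_2$ be the two points of $\mathcal X$ nearest to $z$. For $x\in B$,
$$d_1(x)\ge\min\big(|x-y_1|,\,|x-y_2|,\,3R/4\big).$$
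This is trivial if $R=1$. If $R>1$, it holds because all other points are at distance at least $R$ from $z$. Hence on $B$,
$$V(x)\le\omega(|x-y_1|)+\omega(|x-y_2|)+\omega(3R/4),$$
where $\omega(d)=\mathbf 1\{d\le1\}+d^{-2}\max(d,\lambda)^{2-\gamma}\le2d^{-2}$. Integration in polar coordinates gives
$$\int_BV\le CR^{p-\gamma}\ln(eR/\lambda).$$

Let $u_B$ be the mean of $u$ on $B$. Poincaré's inequality, together with Hardy's inequality for a Sobolev extension of $u-u_B$, gives $\int_BV(u-u_B)^2\le C\int_B|\nabla u|^2$. Using $u^2\le2(u-u_B)^2+2u_B^2$, we obtain
$$\int_BVu^2\le C\int_B|\nabla u|^2+CR^{-\gamma}\ln(eR/\lambda)\int_Bu^2.\tag{D.2}$$

**Covering.** Choose a maximal family of centers $z$ such that the balls of radius $d_3(z)/20$ are disjoint. Because $d_3$ is 1-Lipschitz, the corresponding balls $B$ cover $\mathbb R^p$ with bounded overlap. Summing (D.2),
$$\int Vu^2\le C\|\nabla u\|_2^2+C\int\bar Vu^2,\qquad\bar V=\sum_BR_B^{-\gamma}\ln(eR_B/\lambda_B)\,\mathbf 1_B .$$
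By Hölder's inequality, it remains to show that $\int\bar V^q\le CS(\mathcal X)$. Bounded overlap and $\ln^q(ey)\le Cy^2$ for $y\ge1$ give
$$\int\bar V^q\le C\sum_B\int_B\lambda_B^{-2}R_B^{2-\gamma q}\,dx.$$

**Assigning balls to points.** For each $B$, pick $y\in B$ with $d_2(y)=\lambda_B$, and assign $B$ to a point $x_i$ nearest to $y$. Then $|y-x_i|\le\lambda_B\le R_B$. It follows that $d_2(x_i)\le2\lambda_B$, and that $d_3(x_i)+|x-x_i|\le4R_B$ for all $x\in B$. Since $\gamma q-2>p$, bounded overlap now yields
$$\int\bar V^q\le C\sum_id_2(x_i)^{-2}\int_{\mathbb R^p}\big(d_3(x_i)+|x-x_i|\big)^{2-\gamma q}dx\le C\sum_id_2(x_i)^{-2}d_3(x_i)^{p+2-\gamma q}.$$
The last exponent is $-1$ for $p=3$ and $2-p$ for $p\ge4$. In both cases it is at most $2-\gamma$. As $d_3\ge1$, (D.1) finishes the proof. ∎

*Proof of Theorem 6.1.* Take any prior on $\Theta_p(k,h)$ and write $I=I(P)\le pk$. By (3.1), it suffices to bound $I$ from below.

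Let $N_1$ be the number of $X_i$ that lie within distance 1 of another observation. Every $\theta\in\Theta_p(k,h)$ has at least $\lceil t/2\rceil$ disjoint tied pairs. Given $\theta$, these pairs are observed within distance 1 independently, each with a probability that depends only on $p$. By the Paley–Zygmund inequality,
$$\Pr\big(N_1\ge\max(1,ct)\big)\ge c.\tag{D.3}$$

**The case $p\ge3$.** Apply Lemma D.1 to $\mathcal X=X_{-i}$ and $u=\sqrt{\rho_i}$, for which $\|u\|_2=1$ and $4\|\nabla u\|_2^2=I(\rho_i)$. For $p\ge4$, Sobolev's inequality gives $\|u\|_{2q'}^2\le C\|\nabla u\|_2^2$. For $p=3$, the Gagliardo–Nirenberg inequality gives $\|u\|_4^2\le C\|\nabla u\|_2^{3/2}$. Thus
$$\mathbb E\big[V(X_i;X_{-i})\mid X_{-i}\big]\le C\big(1+S(X_{-i})\big)^{1/q}\big(I(\rho_i)+I(\rho_i)^{\gamma/4}\big).$$
Now use $S(X_{-i})\le S(X)$, then (3.2) and Jensen's inequality:
$$\mathbb E\frac{S(X)}{(1+S(X))^{1/q}}\le\sum_i\mathbb E\frac{V(X_i;X_{-i})}{(1+S(X_{-i}))^{1/q}}\le C\big(I+k^{1-\gamma/4}I^{\gamma/4}\big)\le Ck^{1-\gamma/4}I^{\gamma/4}.$$
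Since $S(X)\ge N_1$, the left side is at least $ct^{1-1/q}$ by (D.3). For $p\ge4$ this reads $I\ge ct^{1-2/p}$. For $p=3$ it reads $k^{1/4}I^{3/4}\ge c\sqrt t$, as required.

**The case $p=2$.** For every $q\ge1$,
$$\|u\|_{2q}^2\le Cq\,\|\nabla u\|_2^{2-2/q}\|u\|_2^{2/q},$$
with $C$ independent of $q$ (Ozawa, 1995). The unit discs around $X_{-i}$ have total area at most $\pi k$. Hölder's inequality, Jensen's inequality and (D.3) give
$$\frac{ct}k\le\frac{\mathbb EN_1}k\le\frac{Cq}k\sum_i\mathbb E\big(\pi kI(\rho_i)\big)^{1-1/q}\le Cq\,(\pi I)^{1-1/q}.$$
Take $q=1+\ln(ek)$. ∎

*Proof of Theorem 6.2.* Let $\sigma=1$. Consider a window of $w$ observations whose mean equals $a$ up to an unknown position in $\{0,\dots,w\}$ and $b$ afterwards. The levels $a,b$ are known and $|a-b|=\kappa$. Let $\varrho_w(\kappa)$ be the minimax risk for estimating this mean, and put
$$\varrho=\sup_{w\ge1,\ \kappa\ge J}\varrho_w(\kappa).$$
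Apply the maximal inequality to the square root of the likelihood ratio. It shows that least squares misplaces the change by at least $m$ with probability at most $2e^{-m\kappa^2/8}$. Summing over $m$ gives $\varrho\le16$.

Let $G^\sharp$ denote the right side of the theorem. We show that for $2\le h\le k$,
$$(k-1)\varrho+pk-G^\sharp\le\liminf_NR_N(k,h)\le\limsup_NR_N(k,h)\le(k-1)\varrho+pk-\tfrac14G_p(k,h).\tag{D.4}$$
For $h=k$ the two ends agree, so the theorem follows by subtraction.

**Lower bound in (D.4).** Fix $w$ and $\kappa\ge J$. Place a window of length $w$ at each position $\lfloor jN/k\rfloor$, $1\le j<k$. Draw the change points in these windows independently, from a least favorable prior for $\varrho_w(\kappa)$. Give segment $j$ the level
$$(\kappa+N^{-1/4})\,\mathbf 1\{j\text{ even}\}\,e_1+\sqrt{k/N}\,\theta_j .$$
The odd and even subvectors of $\theta$ are independent and have at most $\lceil h/2\rceil$ and $\lfloor h/2\rfloor$ values. Their priors nearly attain (3.1), and by Lemma A.1 they may be taken bounded. For large $N$ the signal lies in $\mathcal F_N(k,h)$.

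For the loss inside the windows, reveal the levels. The Bayes risk then tends to $(k-1)\varrho_w(\kappa)$. For the loss outside the windows, reveal the change points. The rescaled experiment then converges in total variation to (2.1), so the limiting Bayes risk is arbitrarily close to $pk-G^\sharp$. Add the two parts and take the supremum over $w$ and $\kappa$.

**Upper bound with known windows.** Suppose that we are given windows of length $w=\lceil N^{1/4}\rceil$, one containing each change point. Removing them leaves $k$ constant stretches of known lengths $\ell_j$, with $\ell_{\max}/\ell_{\min}\le4+o(1)$.

Take any prior on the levels with at most $h$ distinct values, and let $I_j$ be the $j$-th block of the Fisher information of the vector of stretch means. The Bayes risk on the stretches is $pk-\sum_jI_j/\ell_j$. Adding noise to make every variance $1/\ell_{\min}$ shows that $\sum_jI_j\ge\ell_{\min}G_p(k,h)$. By the minimax theorem, some estimator therefore has risk at most $pk-\frac14G_p(k,h)+o(1)$ on the stretches.

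In each window, estimate $a$ and $b$ by the adjacent stretch means. If the estimates are closer than $J$, move one of them radially to distance $J$. They are independent of the data in the window and have mean error $O(N^{-1/2})$. Use a minimax rule for the window as if they were the true levels.

Let $f'$ be the signal on the window with the estimated levels and the true change point. Then $\mathbb E\|f'-f^*\|=O(\sqrt{w/N})$, and $\|f'-f^*\|$ bounds the total variation distance between the two laws of the window data. Hence the loss in the window, truncated at $4\ln^2N$, has mean at most $\varrho+o(1)$, uniformly in $f^*$.

**Finding the windows.** Let $\tilde f$ be the least squares estimator over $\mathcal F_N(k,k)$. Then $\|\tilde f-f^*\|$ is at most twice the norm of the projection of the noise on one of at most $N^k$ subspaces, each of dimension at most $2kp$. For large $N$, a union bound gives $\|\tilde f-f^*\|\le\ln N$ with probability at least $1-N^{-5}$. On this event the change points of $\tilde f$ are within $O(\ln^2N)$ of the true ones, because missing one by $m$ positions costs at least $mJ^2/2$.

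Cut the time axis into windows of length $w$, with a uniformly random offset. Except with probability $O(\ln^2N/w)$, the windows containing the change points of $\tilde f$ are those containing the true ones. Apply the previous estimator with these windows, and project the result on the ball of radius $\ln N$ around $\tilde f$.

When $\|\tilde f-f^*\|\le\ln N$, the projection does not increase the loss and caps it at $4\ln^2N$. Wrong windows therefore contribute $o(1)$ to the risk. On the remaining event the loss is at most $(2\|\epsilon\|+\ln N)^2$, which contributes $o(1)$ by Cauchy–Schwarz. Averaging over the offset removes the randomization. This proves (D.4).

**The orders.** The two terms of $G^\sharp$ have parameters $k_i\asymp k$, $h_i\asymp h$ and $0\le k_i-h_i\le t$, so Theorem 5.1(a) carries over. For $p\ge4$ and $t\le k/2$, use Theorem 5.1(b) if $k_i-h_i\le k_i/2$. Otherwise $t\asymp k\asymp h$, and part (a) gives the same bound. ∎
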